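# How Much Must Players Disclose to Reach a Generalized Nash Equilibrium? A Rank Formula for Large Monotone Aggregative Games with Affine Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The players of a generalized Nash game often regard their coefficients in the shared constraints as sensitive. Le Cadre, Mou and Höschle asked how much information has to be released to reach a specific equilibrium. We answer this question, up to logarithmic factors, for the variational equilibria of large monotone aggregative games with affine prices. There are $N$ players with private concave utilities and private coupling matrices, and $k$ shared linear constraints satisfying Slater's condition. The price matrix $C$ is public and monotone. The answer depends on the integer $\nu=\operatorname{rank}C-\operatorname{rank}(C+C^T)$.

Suppose that $N$ exceeds a fixed polynomial in $k$ and in a conditioning parameter of $C$. We give a randomized protocol in which the average player posts $k(1+\nu)$ bits on a public board, up to factors logarithmic in $N$, the data bounds and the accuracy. Conversely, for every such $C$, at a suitable inverse-polynomial accuracy, any protocol releases $\Omega(k(1+\nu))$ bits of information per player in the worst case. Cocoercive prices therefore allow the average player to disclose only polylogarithmically many consumption vectors, even when the game has no potential. Merely monotone prices can force the release of order $k^2$ bits per player.

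## 1 Introduction

### 1.1 Context of the Problem

Users of a network or a market interact through joint capacity constraints and through prices that depend on total consumption. The resulting games usually have a continuum of generalized Nash equilibria (GNE). Rosen's scaling factors [2] single out the normalized Nash equilibria (NNE), and equal factors give the variational equilibria (VE).

Le Cadre, Mou and Höschle [1] use these factors to let a principal coordinate players who keep their coupling coefficients private. Their conclusion raises the question of how much information must be released during the game to reach a specific equilibrium.

Distributed algorithms are often motivated by the fact that private data need not be sent to a center. Their iterates may nevertheless reveal those data. Deciding whether this is avoidable requires bounds that hold for all algorithms.

### 1.2 Related Work Review

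Many algorithms compute a VE of a monotone aggregative game [3, 4], and some use compressed or differentially private messages [5]. These works analyze particular schemes. The theory of message spaces [6, 7] treats all mechanisms, but it measures the cost of verifying an outcome. In our games, verification takes about $k$ numbers per player. The exponential communication bounds for Nash equilibria [8] concern games without monotonicity.

Games with a concave potential reduce to distributed convex optimization, whose bit complexity has been studied since Tsitsiklis and Luo [9]. Vempala, Wang and Woodruff [10] and Ghadiri et al. [11] obtain $\tilde O(Nk^2)$ bits for general convex problems, and better bounds for regression and linear programming. Without a potential, cutting-plane methods [12] use $\tilde O(k)$ rounds in which every player reports $k$ numbers. This again gives $\tilde O(Nk^2)$ bits.

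Our lower bound passes through linear systems. Quadratic communication bounds are known for protocols with algebraic messages [13] and for exact solutions [10]. The closest result is the $\Omega(Nk^2)$ bound of Li, Lin and Woodruff [14] for relative-error regression on additively shared data with point-to-point links. We need a bound for a public board, a polynomially conditioned system and an additive error. Approximate solving is known to be hard for algorithms restricted to matrix-vector products [15, 16]. As in [15], small singular values are the source of the difficulty here.

Our protocol uses the center-of-gravity method [17], variance reduction by sampling [18], and the argument behind the local boundedness of monotone maps [19]. Our lower bound uses the classical link between the growth of a holomorphic function and its zeros. Klartag [20] gives a related Gaussian estimate.

### 1.3 Contributions

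We work with affine monotone prices, bounded data and Slater's condition (Assumptions 1 and 2). Let $\nu=\operatorname{rank}C-\operatorname{rank}(C+C^T)$. To our knowledge, no earlier result relates disclosure to this quantity.

1. We show that a player's response to prices is an affine map with a skew-symmetric linear part of rank at most $2\nu$, plus a remainder whose sum over the players can be estimated by sampling. This gives a protocol with $\tilde O(Nk(1+\nu))$ bits, plus a term that depends on $N$ only logarithmically (Theorem 1). Utilities may be nonsmooth, and strategies may have any dimension.

2. For every monotone $C$, we prove that $\Omega(Nk(1+\nu))$ bits of information must be released when $N$ is polynomially large in $k$ and the accuracy is polynomially fine (Theorem 2). Only the coupling matrices need to be private.

3. The main step of the lower bound concerns a random $p\times p$ linear system shared additively among a sufficiently large polynomial number of parties. Solving it approximately reveals a constant fraction of all the input bits (Proposition 4).

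### 1.4 Organization of the Paper

Section 2 defines the game and the protocols. Section 3 reformulates the equilibrium problem as an equation in prices. Section 4 presents the protocol, and Section 5 the lower bound. Section 6 concludes. The longer proofs are in the Appendix.

## 2 Problem Statement

Unless indicated otherwise, vector norms are Euclidean and matrix norms are spectral. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O$ hides logarithmic factors.

### 2.1 The Game and Its Equilibria

Player $n\in\{1,\dots,N\}$ chooses $x_n$ in a nonempty compact convex set $X_n\subset\mathbb R^{m_n}$ and receives utility $\Pi_n(x)$. Her *bundle* is $y_n=A_nx_n\in\mathbb R^k$. The aggregate is $\sigma=\sum_ny_n$, and the shared constraint is $\sigma\le b$. The principal specifies the equilibrium he wants through scaling factors $r_n>0$.

**Assumption 1.** The scaled utilities have the form
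$$r_n\Pi_n(x)=u_n(x_n)-y_n^TC\sigma+\Xi_n(x_{-n}),$$
where $u_n$ is continuous and concave and $C+C^T\succeq0$.

A constant term in the price can be absorbed in $u_n$, and $\Xi_n$ has no effect on equilibria. With $r=\mathbf 1$, the assumption describes the VE of an aggregative game with affine monotone prices. With $C=0$, it describes every NNE of a game with the separable utilities used in the examples of [1].

**Assumption 2.** For some $B\ge1$, we have $|u_n|\le B$ and $\|A_nx_n\|\le B$ on $X_n$. There is a profile $x^0\in\prod_nX_n$ with $\sum_nA_nx_n^0\le b-B^{-1}\mathbf 1$.

For $\lambda\in\mathbb R^k_+$, the regret of player $n$ is
$$\operatorname{reg}_n(x,\lambda)=\max_{x_n'\in X_n}\big[r_n\Pi_n(x_n',x_{-n})-\lambda^TA_nx_n'\big]-\big[r_n\Pi_n(x)-\lambda^Ty_n\big].$$

**Definition 1 ($\varepsilon$-equilibrium).** A pair $(x,\lambda)\in\prod_nX_n\times\mathbb R_+^k$ is an $\varepsilon$-equilibrium if
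$$\sum_n\operatorname{reg}_n(x,\lambda)+\|(\sigma-b)_+\|_1+\lambda^T(b-\sigma)_+\le\varepsilon .$$

For $\varepsilon=0$, this is Rosen's NNE with individual multipliers $\lambda/r_n$.

### 2.2 Information Structure

The data $b,C,r,B,\varepsilon$ are public, while $(X_n,u_n,A_n)$ is known only to player $n$. Players follow the protocol, and local computation is unrestricted.

**Definition 2 (Protocol).** Players post bits on a public board. The board and the public random coins determine who speaks next. A message may also depend on the speaker's data and private coins. The *transcript* $\tau$ consists of the public coins and all messages.

At the end, $\lambda$ is computed from $\tau$, and each player chooses $x_n$ from what she knows. An *$\varepsilon$-protocol* produces an $\varepsilon$-equilibrium with probability at least $2/3$ on every game that has the given public data and satisfies Assumptions 1 and 2.

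**Definition 3 (Released information).** For a given distribution of the private data, the released information is the mutual information between those data and $\tau$.

The released information is at most the worst-case number of posted bits. We will bound posted bits from above and released information from below.

### 2.3 Economic Interpretation of the Rank Defect

Write $H=(C+C^T)/2$ and $S=(C-C^T)/2$. Fix $\chi\ge2$ such that the nonzero singular values of $C$ and $H$ lie in $[1/\chi,\chi]$.

**Definition 4 (Rank defect).** The rank defect of $C$ is $\nu=\operatorname{rank}C-\operatorname{rank}H$.

If $Cy=0$, then $y^THy=0$, and hence $Hy=0$. Thus $\ker C\subset\ker H$ and $\nu=\dim\ker H-\dim\ker C$. The defect counts the directions in which consumption moves prices although the quadratic cost $y^TCy$ vanishes.

The defect is zero exactly when $C$ is cocoercive, which for matrices is the same as paramonotone [21]. This includes the monotone matrices that are symmetric and those with $H\succ0$.

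**Example 1 (Cumulative prices).** Let the resources be $k$ time slots. Suppose the price in slot $j$ is the consumption accumulated by the middle of that slot, so that $C_{ji}=1$ for $i<j$, $C_{jj}=1/2$, and $C_{ji}=0$ for $i>j$. This is a model of permanent price impact; see [22] for related trading games.

Here $C$ is invertible and $H=\mathbf 1\mathbf 1^T/2$, so $\nu=k-1$. Adding an instantaneous congestion charge replaces $C$ by $C+I$, for which $\nu=0$. In both cases one can take $\chi=4k$.

## 3 Reformulation of the Equilibrium Problem

### 3.1 Reformulation as a Market-Clearing Equation

Let $\varepsilon\in(0,1)$ and $\eta=\varepsilon/(12N^2B^2)$. A *response* of player $n$ to $\mu\in\mathbb R^k$ is a strategy $x_n$, with bundle $y_n$, such that
$$x_n\in\arg\max_{x'\in X_n}\Big\{u_n(x')-\big(\mu+(C^T+\eta I)y_n\big)^TA_nx'\Big\}.\tag{1}$$
A response exists by Kakutani's theorem. Adding the optimality inequalities for responses to $\mu$ and $\mu'$ gives
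$$\langle y_n'-y_n,\ \mu-\mu'\rangle\ge (y_n-y_n')^T(H+\eta I)(y_n-y_n').\tag{2}$$
In particular, the bundle $y_n(\mu)$ is unique.

On the supply side, let $\hat\sigma(\mu)$ be the unique solution of the strongly monotone complementarity problem
$$\hat\sigma\le b,\qquad \lambda(\mu):=\mu-(C+\eta I)\hat\sigma\ge0,\qquad \lambda(\mu)^T(b-\hat\sigma)=0 .$$
This map is public. Set $T_0=\hat\sigma$, $T_n=-y_n$ and $T=\sum_{n=0}^NT_n$. Each term satisfies
$$\langle T_n(\mu)-T_n(\mu'),\mu-\mu'\rangle\ge\eta\|T_n(\mu)-T_n(\mu')\|^2,$$
and therefore
$$\langle T(\mu)-T(\mu'),\mu-\mu'\rangle\ge\frac{\eta}{N+1}\|T(\mu)-T(\mu')\|^2.\tag{3}$$

**Proposition 1.** Under Assumptions 1 and 2, $T$ has a zero $\mu^*$ with $\|\mu^*\|\le R_0:=30\chi N^2B^3$. If $\|T(\mu)\|\le\varepsilon/(4\sqrt kR_0)$, then the responses to $\mu$ and the multiplier $\lambda(\mu)$ form an $\varepsilon$-equilibrium.

*Proof.* See Appendix A.1. ∎

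### 3.2 Low-Rank Models of the Responses

Let $Q$ be the orthogonal projector onto $\ker H$, and put
$$S_2=(I-Q)S(I-Q),\qquad S_1=S-S_2=SQ+QS(I-Q).$$
Both matrices are skew-symmetric. Since $SQ=CQ$ has rank $\nu$, and $\|(I-Q)y\|^2\le\chi\,y^THy$, we have
$$\operatorname{rank}S_1\le2\nu,\qquad |y^TS_2y'|\le\chi^2\sqrt{y^THy}\,\sqrt{y'^THy'} .\tag{4}$$

A *frame* is a pair $(\mu_0,U)$ with $\mu_0\in\mathbb R^k$ and $U$ invertible. In a given frame we write
$$\tilde T_n(\zeta)=U^TT_n(\mu_0+U\zeta),\qquad \tilde T=\sum_{n=0}^N\tilde T_n,\qquad \zeta^*=U^{-1}(\mu^*-\mu_0).$$
These maps are monotone. Let $\mathcal V=\{0,\pm e_1,\dots,\pm e_k\}$ and $\varrho=30(k+1)$.

**Definition 5 (Valid frame).** A frame is valid at level $G>0$ if $\|\zeta^*\|\le\varrho$ and $\|\tilde T(v)\|\le G$ for all $v\in\mathcal V$.

Let $D_n$ be the matrix with columns $y_n(\mu_0+Ue_i)-y_n(\mu_0)$ for $i=1,\dots,k$. The *model* of player $n$ is the affine map
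$$\zeta\mapsto\tilde T_n(0)+D_n^TS_1D_n\,\zeta .$$
It is determined by $y_n(\mu_0)$ and by the projections of the columns of $D_n$ onto the range of $S_1$. These are at most $k(1+2\nu)$ numbers. For $n\ge1$, let $R_n$ be $\tilde T_n$ minus the model.

The individual responses can be much larger than their sum, which prevents us from sampling them directly. The next result shows that subtracting the models removes this cancellation.

**Proposition 2.** In a frame valid at level $G$, every $\zeta$ with $\|\zeta\|\le\varrho$ satisfies
$$\sum_{n=1}^N\|R_n(\zeta)\|\le O(\chi^2k^4)\,\big(\|\tilde T(\zeta)\|+G\big).$$

*Proof.* Define
$$\mathcal E_n(\zeta,\zeta')=\langle\tilde T_n(\zeta)-\tilde T_n(\zeta'),\zeta-\zeta'\rangle\ge0,\qquad a_n=\max_{v,v'\in\mathcal V}\mathcal E_n(v,v').$$
The linear part of the model is skew-symmetric. Hence $\mathcal E_n$ is unchanged when $\tilde T_n$ is replaced by $R_n$. In particular, $R_n$ is monotone, and $R_n(0)=0$.

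Fix a player. For $i=0,\dots,k$, let $x^i$ and $y^i$ be her response and bundle at $\mu_i$, where $\mu_i=\mu_0+Ue_i$ for $i\ge1$. Put $d_i=y^i-y^0$ and $p_i=\mu_i+(C^T+\eta I)y^i$. By (1),
$$\ell_{ij}:=u_n(x^j)-u_n(x^i)+p_j^T(y^i-y^j)\ge0 .$$
With the convention $e_0=0$, expansion gives
$$\ell_{ij}+\ell_{ji}+(y^i-y^j)^T(H+\eta I)(y^i-y^j)=\mathcal E_n(e_i,e_j)\le a_n,$$
$$\ell_{ij}-\ell_{i0}-\ell_{0j}=d_i^T(p_j-p_0).$$
Since $C^T=H-S_1-S_2$, the second identity can be rewritten, for $i,j\ge1$, as
$$\langle R_n(e_i),e_j\rangle=d_i^T(H+\eta I)d_j-d_i^TS_2d_j-(\ell_{ij}-\ell_{i0}-\ell_{0j}).$$
By the first identity and (4), its absolute value is at most $(3+\chi^2)a_n$.

For $v,v'\in\mathcal V$ we also have
$$\langle R_n(v),v'\rangle+\langle R_n(v'),v\rangle=\mathcal E_n(v,0)+\mathcal E_n(v',0)-\mathcal E_n(v,v').$$
Taking $v=-e_i$ and $v'=e_j$, we conclude that $\|R_n(v)\|_\infty\le(5+\chi^2)a_n\le3\chi^2a_n$ on all of $\mathcal V$.

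Monotonicity gives $\langle R_n(\zeta),v\rangle\le\langle R_n(\zeta),\zeta\rangle+\langle R_n(v),v-\zeta\rangle$. Maximizing over $v\in\mathcal V$ yields
$$\|R_n(\zeta)\|_\infty\le\mathcal E_n(\zeta,0)+3\chi^2a_n(1+\sqrt k\varrho).$$

It remains to sum over the players. Because $\tilde T_0$ is monotone,
$$\sum_{n\ge1}\mathcal E_n(\zeta,\zeta')\le\langle\tilde T(\zeta)-\tilde T(\zeta'),\zeta-\zeta'\rangle .$$
Hence $\sum_n\mathcal E_n(\zeta,0)\le\varrho(\|\tilde T(\zeta)\|+G)$. There are at most $3k^2$ pairs in $\mathcal V$, each contributing at most $4G$, so $\sum_na_n\le12k^2G$. The result follows. ∎

## 4 Algorithmic Formulation: A Sampled Cutting-Plane Method

### 4.1 The Protocol

The protocol runs in phases. Each player posts her model once per phase. The remainders are then estimated from a small sample of players, and the phase ends with a frame whose level has been halved.

**Algorithm 1** (with sample size $m$).

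*(i) Initialization step.* Set $\mu_0=0$, $U=R_0I$ and $G=2R_0^2(N+1)/\eta$. While $(N+1)\varrho G/\eta>\varepsilon^2/(16kR_0^2)$, run a phase consisting of steps (ii)–(iv).

*(ii) Disclosure step.* Each player posts the numbers defining her model. She rounds them so that the model changes by at most $G/N$ on the ball $\{\|\zeta\|\le\varrho\}$. Let $\hat R_n$ be $\tilde T_n$ minus the posted model, and initialize $\mathcal K$ as this ball.

*(iii) Sampling step.*

- Let $\bar\zeta$ and $V^2$ be the mean and covariance of the uniform distribution on $\mathcal K$, with $V\succ0$. Put $\zeta_v=\bar\zeta+Vv/10$ for $v\in\mathcal V$.
- Each player posts the least integer $j\ge0$ such that $q_n:=2^jG/N\ge\max_v\|\hat R_n(\zeta_v)\|$. Let $q=\sum_nq_n$.
- Draw $m$ players independently with probabilities $q_n/q$. Each posts the vectors $\hat R_n(\zeta_v)/q_n$, $v\in\mathcal V$, to accuracy $m^{-1/2}$.
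- Let $g_v$ be the sum of $\tilde T_0(\zeta_v)$, the posted models evaluated at $\zeta_v$, and $q$ times the sample average for $v$.

*(iv) Update step.* Choose $v$ maximizing $\|Vg_v\|$.

- If $\|Vg_v\|\ge5G/2$, intersect $\mathcal K$ with $\{\zeta:\langle g_v,\zeta-\zeta_v\rangle\le G/4\}$ and return to (iii). Abort if the phase has made more than $17k\ln\varrho$ cuts.
- Otherwise, end the phase by replacing $(\mu_0,U,G)$ with $(\mu_0+U\bar\zeta,\ UV/10,\ G/2)$.

*(v) Output step.* The multiplier is $\lambda(\mu_0)$, and each player plays a response to $\mu_0$.

### 4.2 Convergence and Amount of Disclosure

**Theorem 1.** There is an absolute constant $K$ with the following property. Let $\varepsilon\in(0,1)$ and $L=\log_2(NkB\chi/\varepsilon)$. Under Assumptions 1 and 2, Algorithm 1 with a suitable $m$ is an $\varepsilon$-protocol, and it always posts at most
$$KL^3\big(Nk(1+\nu)+(k\chi)^K\big)$$
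bits.

*Proof.* See Appendix A.2. ∎

## 5 Information That Every Protocol Must Release

**Theorem 2.** There are absolute constants $c_0,K>0$ with the following property. Let $C$ be any $k\times k$ matrix with $C+C^T\succeq0$, and suppose that
$$N\ge(2k)^K,\qquad B\ge(N\chi)^K,\qquad \varepsilon\le(N\chi)^{-K}.$$
Then there are a vector $b$ and a distribution over games satisfying Assumptions 1 and 2 under which every $\varepsilon$-protocol releases at least $c_0Nk(1+\nu)$ bits.

In these games the matrices $A_n$ are independent, the sets $X_n$ are public, and each $u_n$ is a public linear function of the bundle $y_n$.

We use a standard property of protocols. The probability of a transcript factors into one term per player. Therefore, if the players' data and private coins are independent, they remain independent conditionally on $\tau$. The released information is then the sum, over the players, of the expected Kullback–Leibler divergence of posterior from prior.

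### 5.1 Aggregating the Bundles

The term $Nk$ is the familiar cost of computing a sum (compare [27]).

**Proposition 3.** Under the hypotheses of Theorem 2, its conclusion holds with the bound $(N-1)k/6$.

*Proof.* For $n<N$, let $X_n=\{1\}$ and $u_n=0$, and let the column $A_n$ be uniform in $\{0,\dots,7\}^k$. Let $b=8N\mathbf 1$. The last player has $X_N=[0,8N+1]^k$, $A_N=I$ and $u_N=\Theta\mathbf 1^Tx_N$, where $\Theta$ is a large fixed power of $N\chi$.

In an $\varepsilon$-equilibrium with $\varepsilon\le1/4$, the last player can raise any coordinate by $1/2$ within $X_N$. Her regret bound then forces $\lambda\ge\mathbf 1$. Consequently $\|\sigma-b\|_\infty\le1/4$, and rounding $b-x_N$ gives $\sum_{n<N}A_n$.

With probability at least $1/3$ over $\tau$, this rounding is correct with conditional probability at least $1/2$. For such $\tau$, conditional independence implies that each $A_n$ has a posterior atom of mass at least $1/2$. Its entropy is then at most $1+3k/2$ bits, against $3k$ bits a priori. Each of the first $N-1$ players thus contributes at least $\frac13(3k/2-1)\ge k/6$ bits. ∎

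### 5.2 A Shared Linear System

We identify $\mathbb C^j$ with $\mathbb R^{2j}$, so that adjoints are real transposes. Let $s$ divide $p$, and let $h$ be even. Consider $N_0=hp/s$ players, divided into $p/s$ groups of size $h$.

Split $\mathbb C^p$ into $p/s$ blocks of dimension $s$, one for each group. Let $E_n:\mathbb C^s\to\mathbb C^p$ be plus or minus the inclusion of the block of player $n$, with each sign used by half of each group. Thus $\sum_nE_n=0$.

Player $n$ holds an independent uniform matrix $W_n\in\{\pm1\pm i\}^{p\times s}$. Fix a unit vector $c\in\mathbb C^p$, and set
$$M=\frac1{\sqrt{2h}}\sum_nW_nE_n^* .$$

**Proposition 4.** There are absolute constants $p_0,K_1,c_1>0$ such that the following holds for $p\ge p_0$ and $h\ge p^{K_1}$. Suppose that a protocol computes a vector $z$ from its transcript. Suppose also that, on every input with $\|M^{-1}\|\le p$, it satisfies
$$\|Mz-c\|\le15p/\sqrt h\tag{5}$$
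with probability at least $2/3$. Then the protocol releases at least $c_1N_0ps$ bits.

*Proof.* See Appendix A.3. ∎

The idea is as follows. If little is released, the posterior law of $M$ is nearly Gaussian and keeps most of its variance. Jensen's formula then forces it to give substantial weight to nearly singular matrices. But a known bounded solution $z$ requires $c$ to lie almost in the range of these matrices, and this happens too rarely.

### 5.3 Embedding the System in a Game

**Proposition 5.** Under the hypotheses of Theorem 2, suppose that $8s\le\nu$, $8p\le k$ and $N_0\le N$. There are games of the form described in Theorem 2 in which $A_n$ depends only on $W_n$, and which have the following property. Whenever $\|M^{-1}\|\le p$, a fixed affine function of the multiplier of any $\varepsilon$-equilibrium satisfies (5).

*Proof.* See Appendix A.4. ∎

*Proof of Theorem 2.* If $\nu<8$ or $k<16p_0$, then $\nu$ is bounded by an absolute constant, and Proposition 3 suffices.

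Otherwise, take $s=\lfloor\nu/8\rfloor$. Let $p$ be the largest multiple of $s$ not exceeding $k/8$, and let $h$ be the largest even integer with $hp/s\le N$. Then $s\ge\nu/16$ and $p\ge k/16$. For large $K$, we also have $N_0\ge N/2$ and $h\ge p^{K_1}$. Propositions 4 and 5 give at least $c_1Nk\nu/512$ bits. ∎

**Corollary 1.** Let $K$ be large enough for both theorems. Suppose that $N\ge(k\chi)^K$, and that $B$ and $1/\varepsilon$ are at least $(N\chi)^K$ and at most a fixed power of $N$. Under Assumptions 1 and 2, the optimal worst-case cost per player of reaching an $\varepsilon$-equilibrium lies between
$$\Omega\big(k(1+\nu)\big)\quad\text{and}\quad O\big(k(1+\nu)\log^3N\big).$$
This holds whether the cost is measured in posted bits or in released information.

In this regime, the cumulative prices of Example 1 require $\Omega(k^2)$ bits per player. With the congestion charge, $O(k\log^3N)$ bits per player suffice.

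**Remark 5.1.** In the games of Proposition 5, each active player has exactly $2ps$ private bits. A constant fraction of these players must therefore each release a constant fraction of her private bits.

**Remark 5.2.** Released information refers to an observer of all messages. Secret channels can hide information from individual participants. They cannot reduce the number of bits exchanged below the bound of Theorem 2, as long as the messages determine $\lambda$.

## 6 Conclusion

For large aggregative games with affine monotone prices, the disclosure needed to reach a variational equilibrium is $k(1+\nu)$ bits per player, up to logarithmic factors. This answers the question of [1] for that class. Cocoercivity is usually assumed in order to prove that an algorithm converges. Our results show that, for affine prices, the number of directions in which it fails also determines how much the players must reveal.

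Several cases remain open. The bounds match only for polynomially large populations, and we have not optimized the exponent $K$. We do not treat nonlinear prices. Nor do we treat unequal scaling factors combined with a common nonzero tariff, for which the scaled game need not be monotone.

## Appendix

### A.1 Proof of Proposition 1

Consider the concave game with utilities
$$u_n-y_n^TC\sigma-\tfrac\eta2\|y_n\|^2-\tfrac\eta2\|\sigma\|^2 .$$
Rosen's fixed-point argument [2] gives a variational equilibrium of this game, and Slater's condition gives a common multiplier $\lambda^*$. Let $\sigma^*$ be the equilibrium aggregate. The optimality conditions are exactly (1) at $\mu^*=\lambda^*+(C+\eta I)\sigma^*$, and $\hat\sigma(\mu^*)=\sigma^*$. Thus $T(\mu^*)=0$.

Now let $\delta=\|T(\mu)\|=\|\hat\sigma-\sigma\|\le1/(2B)$, where $\sigma=\sum_ny_n(\mu)$, and write $\lambda=\lambda(\mu)$. Let $\sigma^0$ be the aggregate of the Slater profile. Comparing each response with $x_n^0$ in (1) and summing gives
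$$\lambda^T(\sigma-\sigma^0)\le N\big[2B+4\chi B(NB+1+B)\big]\le14\chi N^2B^2 .$$
Since $\lambda^T\hat\sigma=\lambda^Tb$, the left side is at least $\|\lambda\|_1(1/B-\delta)$. Hence $\|\lambda\|_1\le28\chi N^2B^3$. Applied at $\mu^*$, this gives $\|\mu^*\|\le R_0$.

A deviation to $x'$ that changes the bundle by $d$ gains
$$u_n(x')-u_n(x_n)-d^T(\lambda+C\sigma+C^Ty_n)-d^THd .$$
By (1), this is at most $d^T\big(C(\hat\sigma-\sigma)+\eta\hat\sigma+\eta y_n\big)$. The total regret is therefore at most $2NB\chi\delta+6N^2B^2\eta$.

The other two terms of Definition 1 are at most $\sqrt k\delta$ and $\|\lambda\|_1\delta$. The sum of the three terms is at most $\varepsilon/2+(R_0+\sqrt k)\delta$. This is at most $\varepsilon$ when $\delta\le\varepsilon/(4\sqrt kR_0)$. ∎

### A.2 Proof of Theorem 1

We use two facts about a convex body $\mathcal K\subset\mathbb R^k$ with mean $\bar\zeta$ and covariance $V^2$. Let $\mathbb B$ denote the unit ball.

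- We have $\bar\zeta+V\mathbb B\subset\mathcal K\subset\bar\zeta+(k+1)V\mathbb B$ [23].
- A halfspace that meets $\bar\zeta+tV\mathbb B$ contains at least a fraction $1/e-t$ of the volume of $\mathcal K$ [17].

In particular, the test points lie in $\mathcal K$, and $\|V\|\le\varrho$. By (3), $T$ is $(N+1)/\eta$-Lipschitz, so the initial frame is valid. There are $O(L)$ phases.

**Sampling.** In a valid frame, Proposition 2 gives
$$q\le O(\chi^2k^5)\big(\max_v\|\tilde T(\zeta_v)\|+G\big).$$
Before the sampled vectors are rounded, each estimate is unbiased and has mean squared error at most $q^2/m$. Their rounding adds at most $q/\sqrt m$.

The whole run uses $O(Lk^2\ln\varrho)$ test points. By Chebyshev's inequality and a union bound, there is a choice $m=(k\chi)^{O(1)}L$ for which the following holds with probability at least $2/3$. In every sampling step performed in a valid frame,
$$\Delta:=\max_v\|g_v-\tilde T(\zeta_v)\|\le\varrho^{-9}\big(\max_v\|\tilde T(\zeta_v)\|+G\big).\tag{6}$$
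We assume this event, and show that a phase starting from a valid frame produces a valid frame.

**A set that is never cut.** Let $\theta=1/(20\varrho)$ and
$$\mathcal Z=\big\{(1-t)\zeta^*+tw:\ t\in\{\theta,2\theta\},\ \|w\|\le1/(2\sqrt k)\big\}.$$
Initially $\mathcal Z\subset\mathcal K$. As long as this holds, $\mathcal K$ contains a ball of radius $\theta/(2\sqrt k)$. Hence
$$\|V^{-1}\|\le\tfrac43\sqrt k\varrho^2,\qquad \|V\|\,\|V^{-1}\|\le\varrho^4 .$$

Let $\zeta$ and $g$ be the test point and estimate selected in step (iv). The selection rule gives $\max_v\|g_v\|\le\varrho^4\|g\|$. Together with (6), this implies
$$\Delta\le\varrho^{-4}(\|g\|+G).\tag{7}$$

For $v\in\mathcal V$, monotonicity gives $\langle\tilde T(\zeta),\zeta-v\rangle\ge\langle\tilde T(v),\zeta-v\rangle\ge-2\varrho G$. Therefore
$$\langle\tilde T(\zeta),\zeta\rangle\ge\|\tilde T(\zeta)\|/\sqrt k-2\varrho G .$$
We also have $\langle\tilde T(\zeta),\zeta-\zeta^*\rangle\ge0$. For every $\zeta'\in\mathcal Z$, it follows that
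$$\langle\tilde T(\zeta),\zeta-\zeta'\rangle\ge\frac{\theta}{2\sqrt k}\|\tilde T(\zeta)\|-4\theta\varrho G .$$
Using (7) and $\|\zeta-\zeta'\|\le2\varrho$, we obtain
$$\langle g,\zeta-\zeta'\rangle\ge\frac{\theta}{2\sqrt k}\|g\|-\frac G5-3\varrho\Delta\ge-\frac G4 .$$
So the cut preserves $\mathcal Z$.

**Length of a phase.** When a cut is made, its boundary meets $\bar\zeta+\frac15V\mathbb B$. The cut therefore leaves at most $5/6$ of the volume. The initial volume is at most $\varrho^{3k}$ times that of a ball of radius $\theta/(2\sqrt k)$. There are thus at most $17k\ln\varrho$ cuts, and the protocol does not abort.

**The new frame.** At the end of the phase, $\|Vg_v\|<5G/2$ for all $v$. Hence $\|g\|\le\frac{10}3\sqrt k\varrho^2G$, and (7) gives $\|V\|\Delta\le G$. In the new frame, the value of the map at $v$ is $V\tilde T(\zeta_v)/10$, whose norm is at most $0.35\,G\le G/2$.

Both $(1-\theta)\zeta^*$ and $(1-2\theta)\zeta^*$ belong to $\mathcal K$, and
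$$\zeta^*=2(1-\theta)\zeta^*-(1-2\theta)\zeta^* .$$
Consequently $\|10V^{-1}(\zeta^*-\bar\zeta)\|\le30(k+1)=\varrho$. The new frame is valid at level $G/2$.

**Output.** In the last frame,
$$\langle T(\mu_0),\mu_0-\mu^*\rangle=-\langle\tilde T(0),\zeta^*\rangle\le\varrho G .$$
Inequality (3), the stopping rule and Proposition 1 show that the output is an $\varepsilon$-equilibrium.

**Bit count.** The following bounds hold on every run. The norm $\|U\|$ grows by a factor of at most $\varrho$ per phase, so $O(L^2)$ bits per number suffice in step (ii). Over all phases, this step costs $O(Nk(1+\nu)L^3)$ bits.

There are $O(kL^2)$ sampling steps. In each of them, every player posts an integer of size $O(L^2)$, for a total of $O(NkL^3)$ bits. The sampled vectors cost $(k\chi)^{O(1)}L^3$ bits in total. ∎

### A.3 Proof of Proposition 4

We regard $\mathbb C^{p\times p}$ as a real Euclidean space with the Frobenius norm $\|\cdot\|_F$. The matrix $M$ is centered and has covariance $\frac12\mathrm{Id}$.

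A quantity is called *negligible* if it is $O(p^ah^{-a'})$ for absolute constants $a,a'>0$. Choosing $K_1$ large makes any fixed finite collection of such quantities as small as we wish.

Let $\Gamma$ have independent standard complex Gaussian entries, with $\mathbb E|\Gamma_{ij}|^2=1$. We use three published facts.

- The least singular value $\varsigma$ of $\Gamma$ satisfies $\mathbb P(\varsigma^2\ge t)=e^{-pt}$ [25].
- The variable $|\det\Gamma|^2$ is distributed as a product of independent unit-scale Gamma variables of shapes $1,\dots,p$ [26]. Its logarithm therefore has mean $p\ln p-p+O(\ln p)$ and variance $O(\ln p)$.
- A law on $\{\pm1\}^d$ with divergence $\mathcal D$ nats from the uniform law can be coupled with the uniform law at expected Hamming distance at most $\sqrt{d\mathcal D/2}$ [24].

**Lemma 1.** Let $\xi_1,\dots,\xi_J$ be independent centered vectors in $\mathbb R^d$ with $\|\xi_j\|\le\beta$. Their sum can be coupled with a centered Gaussian vector of the same covariance at expected distance $O((dJ\beta^3)^{1/3})$.

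*Proof.* Convolve a 1-Lipschitz function with $\mathcal N(0,a^2I)$. This changes it by at most $a\sqrt d$, and makes its third directional derivatives $O(a^{-2})$.

Following Lindeberg, replace the $\xi_j$ one at a time by Gaussian vectors with the same first two moments. By Taylor's formula, the expectation of the smoothed function changes by $O(J\beta^3/a^2)$ in total. Optimize over $a$ and apply Kantorovich duality. ∎

Set $\delta=p^{-12}$ and $\gamma=1/400$, and define
$$\varphi(A)=\ln\det(AA^*+\delta I),\qquad \Psi(A)=\delta\,\big(\operatorname{tr}(AA^*+\delta I)^{-1}\big)^2 .$$
Both functions are Lipschitz with constant $p^{O(1)}$, and $0\le\Psi\le p^2/\delta$.

**Lemma 2.** Let $Y$ be a fixed matrix. Let $Z$ be a centered Gaussian matrix whose covariance is $(1-\gamma)/2$ times the projector onto a complex subspace. Then
$$\mathbb E\varphi(Y+Z)-\mathbb E\varphi(Y+\sqrt\gamma Z)\le\ln(1/\gamma)\ \mathbb E\Psi(Y+Z).$$

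*Proof.* Differentiation in a complex variable $w$ gives
$$\partial_w\partial_{\bar w}\,\varphi(A+wE)\big|_{w=0}=\delta\operatorname{tr}\big[(AA^*+\delta I)^{-1}E(A^*A+\delta I)^{-1}E^*\big]\ge0 .$$
When $E$ runs over a complex orthonormal basis of all matrices, these terms sum to $\Psi(A)$.

Let $\Phi(t)=\mathbb E\varphi(Y+\sqrt tZ)$. By the heat equation, $\Phi'(1)$ is $1-\gamma$ times the expected sum of these terms over an orthonormal basis of the subspace. Hence $\Phi'(1)\le\mathbb E\Psi(Y+Z)$.

The function $w\mapsto\mathbb E\varphi(Y+wZ)$ is subharmonic and depends only on $|w|$. So $\Phi$ is convex in $\ln t$, and $\Phi(1)-\Phi(\gamma)\le\Phi'(1)\ln(1/\gamma)$. ∎

Suppose now, for a contradiction, that the protocol releases $\iota N_0ps$ nats with $\sqrt\iota\le\gamma^3/16$.

**Step 1: Gaussian approximation.** Given $\tau$, the summands of $M$ are independent. After centering, each has Frobenius norm at most $2\sqrt{ps/h}$. Apply Lemma 1 both conditionally on $\tau$ and unconditionally, and glue the two couplings.

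We obtain matrices $M'$ and $\Gamma$ such that $M'$ is Gaussian given $\tau$, with the same conditional mean and covariance as $M$, and
$$\mathbb E\big[\|M-M'\|_F\mid\tau\big]\le\omega,\qquad \mathbb E\|M-\Gamma\|_F\le\omega .$$
Here $\omega=O(p^{5/3}h^{-1/6})$ is negligible.

**Step 2: most of the variance remains.** Let $\mathcal D_n$ be the divergence of the posterior of $W_n$ from the uniform law. Given $\tau$, couple each $W_n$ with a uniform $\tilde W_n$, independently over $n$, so that
$$\mathbb E\big[\|W_n-\tilde W_n\|_F^2\mid\tau\big]\le4\sqrt{ps\mathcal D_n}.$$
Let $\tilde M$ be the corresponding normalized sum. Its conditional covariance is $\frac12\mathrm{Id}$. The trace of the conditional covariance of $M-\tilde M$ is at most
$$v_\tau=\frac2h\sum_n\sqrt{ps\mathcal D_n},$$
and concavity of the square root gives $\mathbb Ev_\tau\le2p^2\sqrt\iota$.

Let $\mathcal U$ be the span of the eigenvectors of $\operatorname{Cov}(M\mid\tau)$ with eigenvalue below $(1-\gamma)/2$. The triangle inequality in $L^2$, applied to centered projections onto $\mathcal U$, gives
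$$\sqrt{\dim\mathcal U/2}\le\sqrt{(1-\gamma)\dim\mathcal U/2}+\sqrt{v_\tau}.$$
Hence $\dim\mathcal U\le8v_\tau/\gamma^2$.

The complex subspace $\mathcal L=(\mathcal U+i\mathcal U)^\perp$ has real codimension at most $16v_\tau/\gamma^2$. Moreover, $\operatorname{Cov}(M\mid\tau)$ dominates $(1-\gamma)/2$ times the projector onto $\mathcal L$.

We can therefore write $M'=Y+Z$, where $Y$ and $Z$ are independent given $\tau$, and $Z$ is as in Lemma 2 on $\mathcal L$. Since $\mathbb E\|M'\|_F^2=p^2$,
$$\mathbb E\|Y\|_F^2\le\gamma p^2+\frac{8\,\mathbb Ev_\tau}{\gamma^2}\le2\gamma p^2,\qquad \mathbb E\|Y+\sqrt\gamma Z\|_F^2\le3\gamma p^2.\tag{8}$$

**Step 3: successful transcripts.** We have $\mathbb P(\varsigma\ge2/p)=e^{-4/p}$ and $\mathbb P(\|M-\Gamma\|_F>1/p)\le p\omega$. So $\|M^{-1}\|\le p$ with probability at least $0.95$.

With probability at least $0.6$, this bound and (5) both hold, and then $\|z\|\le2p$. Let $\mathcal G$ be the set of transcripts for which the conditional probability of this event is at least $1/2$. Then $\mathbb P(\mathcal G)\ge1/5$.

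For $\tau\in\mathcal G$, we have $\|z\|\le2p$. Markov's inequality also gives
$$\mathbb P\big(\|M'z-c\|\le15p/\sqrt h+8p\omega\mid\tau\big)\ge\tfrac14 .$$
A real Gaussian variable that lies in $[-a,a]$ with probability at least $1/4$ has standard deviation $O(a)$, by the bound on its density. Its mean is then $O(a)$ by Chebyshev's inequality.

Apply this to each real coordinate of $M'z-c$, and use $\mathbb E\|M'-\Gamma\|_F\le2\omega$. It follows that
$$\mathbb E\big[\|\Gamma z-c\|\,\mathbf 1_{\mathcal G}\big]\ \text{ is negligible.}\tag{9}$$

**Step 4: $\Psi$ is large on $\mathcal G$.** We have $\varphi(\Gamma)\ge\ln|\det\Gamma|^2$. The mean and variance of this logarithm, the bound $\mathbb P(\mathcal G)\ge1/5$ and the Lipschitz bound on $\varphi$ give, for large $p$,
$$\mathbb E[\varphi(M')\mid\mathcal G]\ge p\ln p-2p .$$

The arithmetic–geometric mean inequality gives $\varphi(A)\le p\ln(\|A\|_F^2/p+\delta)$. By (8) and concavity of the logarithm,
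$$\mathbb E[\varphi(Y+\sqrt\gamma Z)\mid\mathcal G]\le p\ln(15\gamma p+\delta)\le p\ln p-3p .$$
Apply Lemma 2 conditionally on $(\tau,Y)$. Since $\ln400<6$, we obtain
$$\mathbb E[\Psi(M')\mathbf 1_{\mathcal G}]\ge p/30.\tag{10}$$

**Step 5: $\Psi$ is small on $\mathcal G$.** Let $u$ be a unit left singular vector of $\Gamma$ for $\varsigma$. By unitary invariance, its direction is uniform and independent of $\varsigma$. Thus $\mathbb P(|u^*c|^2\le t\mid\varsigma)\le pt$.

If $\tau\in\mathcal G$ and $\|\Gamma z-c\|\le\delta$, then
$$|u^*c|^2\le(\delta+2p\varsigma)^2\le8p^2(\varsigma^2+\delta).$$
Also $\Psi(\Gamma)\le\delta p^2/(\varsigma^2+\delta)^2$. The contribution of this event to $\mathbb E\Psi(\Gamma)$ is therefore at most
$$8p^5\,\mathbb E\frac{\delta}{\varsigma^2+\delta}\le8p^5\big(\mathbb P(\varsigma^2\le\sqrt\delta)+\sqrt\delta\big)\le16p^6\sqrt\delta=16 .$$

By (9) and the bound $\Psi\le p^2/\delta$, the rest of $\mathcal G$ contributes a negligible amount. Replacing $\Gamma$ by $M'$ also changes the expectation negligibly. Hence $\mathbb E[\Psi(M')\mathbf 1_{\mathcal G}]\le17$, which contradicts (10) for large $p$. ∎

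### A.4 Proof of Proposition 5

A quantity is called *moderate* if it is bounded by an absolute power of $N\chi$.

**Choice of directions.** The space $\ker H\cap(\ker C)^\perp$ has dimension $\nu$, and the bilinear form of $C$ is skew-symmetric on it. It therefore contains a subspace of dimension $2s\le\nu/2$ on which this form vanishes. Let the columns of $P'$ be an orthonormal basis of that subspace, and put
$$P=CP'\,(P'^TC^TCP')^{-1}.$$
The ranges of $P$ and $P'$ are orthogonal, and the singular values of $P$ lie in $[1/\chi,\chi]$. Since $C^TP'=-CP'$,
$$[P\ P']^TC^T[P\ P']=\begin{pmatrix}\Lambda&-I\\ I&0\end{pmatrix},\qquad \Lambda=P^TC^TP.\tag{11}$$

The orthogonal complement of these two ranges has dimension $k-4s\ge k/2\ge4p$. Some $e_j$ has a projection of norm at least $1/\sqrt2$ on this complement. Hence one of the vectors $v\in\{\mathbf 1,\mathbf 1+e_j\}$ has a projection $v_\perp$ with $\|v_\perp\|\ge1/3$.

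Choose isometries $J_0,J'$ from $\mathbb R^{2p}$ into the complement, with orthogonal ranges and $J_0c=v_\perp/\|v_\perp\|$. Set
$$J=J_0+\frac{(v-v_\perp)c^T}{\|v_\perp\|}.$$
Then every coordinate of $Jc=v/\|v_\perp\|$ is at least $1/(2\sqrt k)$. The matrix $[P\ P'\ J\ J']$ has moderate norm and a left inverse of moderate norm. Multiplying it on the left by $J_0^T$ gives $[0\ 0\ I\ 0]$.

**The game.** We choose, in this order, a radius $R_*$, a scale $t\in(0,1)$ and a number $\Theta$, with $R_*$, $1/t$ and $\Theta$ moderate.

Player $n\le N_0$ chooses $x_n=(a_n,a_n')\in\mathbb C^s\times\mathbb C^s$ with $\|x_n\|\le R_*$. Her bundle and utility, and the capacity vector, are
$$y_n=Pa_n+P'a_n'+t\,(JW_na_n+J'E_na_n'),\qquad u_n=\Theta\mathbf 1^Ty_n,\qquad b=t\sqrt{2h}\,Jc .$$
The remaining players have $X_n=\{0\}$. The profile $x=0$ is a Slater point, so Assumption 2 holds for large $K$.

For $w=(x,\lambda)$, put $\pi=\lambda-\Theta\mathbf 1+C\sigma$ and
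$$F_n(w)=A_n^T(\pi+C^Ty_n),\qquad F(w)=\big(F_1(w),\dots,F_{N_0}(w),\,b-\sigma\big).$$
Here $-F_n$ is the gradient of $r_n\Pi_n-\lambda^Ty_n$ with respect to $x_n$. The affine map $F$ is monotone because $H\succeq0$. By (11),
$$F_n(w)=\begin{pmatrix}P^T\pi+tW_n^*J^T\pi+\Lambda a_n-a_n'\\ P'^T\pi+tE_n^*J'^T\pi+a_n\end{pmatrix}+\xi_n,\tag{12}$$
where $\|\xi_n\|$ is at most $tR_*$ times a moderate quantity that does not depend on $t$.

**A reference point.** Suppose that $\|M^{-1}\|\le p$, and let $\bar W$ be the average of the $W_n$. Define
$$z^\circ=M^{-1}c,\qquad a_n^\circ=E_n^*z^\circ,$$
$$z'=-\frac{(M^*)^{-1}}{\sqrt{2h}}\sum_nE_n\Lambda a_n^\circ,\qquad a_n'^\circ=(W_n-\bar W)^*z'+\Lambda a_n^\circ .$$
These vectors are moderate and do not depend on $t$. Choose $R_*$ so that $\|x_n^\circ\|\le R_*-1$ for all such inputs.

Using $\sum_nE_n=0$, we find
$$\sum_na_n^\circ=\sum_na_n'^\circ=0,\qquad \sum_nE_na_n'^\circ=0,\qquad \sum_nW_na_n^\circ=\sqrt{2h}\,c .$$
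Thus the aggregate of $x^\circ$ is exactly $b$. Choose $\pi^\circ$ with
$$P^T\pi^\circ=-\bar W^*z',\qquad P'^T\pi^\circ=0,\qquad tJ^T\pi^\circ=z',\qquad tJ'^T\pi^\circ=-z^\circ,$$
and with norm at most $1/t$ times a moderate quantity.

Let $\lambda^\circ=\Theta\mathbf 1+\pi^\circ-Cb$, where $\Theta$ is large enough that $\lambda^\circ\ge t^{-1}\mathbf 1$ for all such inputs. At $w^\circ=(x^\circ,\lambda^\circ)$, only the terms $\xi_n$ remain in $F$. For small enough $t$, every $w$ with admissible strategies therefore satisfies
$$\langle F(w),w-w^\circ\rangle\ge\langle F(w^\circ),w-w^\circ\rangle\ge-1.\tag{13}$$

**Approximate equilibria.** Let $w$ be an $\varepsilon$-equilibrium. Define $w''=(x'',\lambda'')$ by moving each $x_n^\circ$ a distance $1$ in the direction $-F_n(w)$, and by moving $\lambda^\circ$ a distance $1/t$ in the direction $\sigma-b$. A component stays fixed if its direction is zero. The point $w''$ is admissible.

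Consider the deviation of player $n$ by a fraction $\alpha\in(0,1]$ of the way toward $x_n''$. With $d_n=A_n(x_n''-x_n)$, it gives
$$\langle F_n(w),x_n-x_n''\rangle\le\operatorname{reg}_n/\alpha+\alpha\,d_n^THd_n .$$
Also $\langle b-\sigma,\lambda-\lambda''\rangle\le(1+\|\lambda''\|_\infty)\varepsilon$. The vectors $d_n$ and $\lambda''$ are moderate. Taking $\alpha=\sqrt\varepsilon$ and $K$ large, we obtain $\langle F(w),w-w''\rangle\le2$. Together with (13), this yields
$$\sum_n\|F_n(w)\|+\|\sigma-b\|/t\le3.\tag{14}$$

**Recovering the solution.** Set $z=-tJ'^T(\lambda-\Theta\mathbf 1+Cb)$. For small enough $t$, the second row of (12) and the bound (14) give
$$a_n=E_n^*z+a+f_n,\qquad \sum_n\|f_n\|\le4,$$
where $a=-P'^T\pi$ does not depend on $n$.

The sum $\sum_na_n$ is the $P$-coordinate of $\sigma-b$ in the basis $[P\ P'\ J\ J']$. By (14), its norm is at most $1$ for small enough $t$. Since $\sum_nE_n=0$, it follows that $N_0\|a\|\le5$, and so
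$$\sum_n\|a_n-E_n^*z\|\le9 .$$

Applying $J_0^T$ to $\sigma-b$ and using (14) gives $\|\sum_nW_na_n-\sqrt{2h}\,c\|\le3$. Finally, $\|W_n\|\le2p$, so
$$\|Mz-c\|\le\frac{3+18p}{\sqrt{2h}}\le\frac{15p}{\sqrt h}.$$
Each smallness requirement on $t$ involves only moderate quantities fixed before $t$. The choices are therefore consistent. ∎
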